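\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Qb}{\mathcal{Q}}
\newcommand{\Rb}{\mathcal{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{Median-of-Means Bounds for $\alpha$-Mixing Sequences\\ via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
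Lovas and Tukora recently bounded the deviations of the median-of-means (MoM) estimator for identically distributed $\alpha$-mixing data with a moment of order $r>1$. Their proof rests on an exponential inequality of Rio, which is in turn proved by coupling. We give a short, self-contained proof of their theorem, with better constants. In place of Rio's inequality, we apply the mean value theorem to a function that is exponential on the negative half-line and linear on the positive one. No coupling, martingale or concentration inequality for independent variables is needed. The argument also covers the median-of-means process and adversarially corrupted blocks.
\end{abstract}

\section{Introduction}\label{sec:intro}

Taking the median of several rough estimates is an old way of producing a reliable one. It appears in the work of Nemirovsky and Yudin~\cite{NY}, of Jerrum, Valiant, and Vazirani~\cite{JVV}, and of Alon, Matias, and Szegedy~\cite{AMS}. When the rough estimates are averages over disjoint blocks of a sample, the result is the \emph{median-of-means} estimator. For independent data its analysis has two steps: a moment bound shows that each block average is inaccurate with probability less than $1/2$, and Hoeffding's inequality shows that half of them are very unlikely to be inaccurate at once. See the survey of Lugosi and Mendelson~\cite{LM}.

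Lovas and Tukora~\cite[Theorem~2.4]{LT} carried out both steps for $\alpha$-mixing sequences. The first is a short truncation argument. The difficulty lies in the second, for which they invoke Theorem~6.1 of Rio~\cite{Rio13}. That theorem is proved by collecting the variables into groups, separating the odd groups from the even ones, coupling each family with independent variables, and applying Bennett's inequality. It is also the one result that is assumed, rather than proved, within the formalization reported in~\cite{LT}. The elementary substitute in~\cite[Remark~2.8]{LT} only gives a bound of order $1/K$ for $K$ blocks.

Coupling can be traded for martingale approximation, as in the work of Dedecker and Merlev\`ede~\cite{DM}. For the present problem, one would subtract conditional expectations given the distant past and estimate them in $L^1$, split what remains into several martingales, apply the Azuma--Hoeffding inequality to each, and recombine the bounds. Both routes thus decompose the sum so that a classical exponential inequality becomes applicable.

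\smallskip
We use the strong mixing coefficients of Rosenblatt~\cite{Ros}, normalized as in~\cite{LT}. Write $\N=\{0,1,2,\ldots\}$. For $\sigma$-algebras of events $\G,\HH$ and a sequence $(X_j)_{j\in\N}$, let
\begin{align*}
	\alpha(\G,\HH)&=\sup_{G\in\G,\,H\in\HH}|\P(G\cap H)-\P(G)\P(H)|,\\
	\alpha^X(m)&=\sup_{k\in\N}\alpha\bigl(\sigma(X_j:j\le k),\,\sigma(X_j:j\ge k+m)\bigr),\qquad m\in\N.
\end{align*}
In particular, $\alpha^X(m+1)\le\alpha^X(m)$.

\smallskip
This note shows that neither the decomposition nor the classical inequality is needed. It contains the following.
\begin{itemize}
	\item We bound the number of inaccurate blocks by a single telescoping sum (Lemma~\ref{lem:key}). The tools are the definition of $\alpha$, the mean value theorem and Markov's inequality.

	\item We deduce the main theorem of~\cite{LT} under the same hypotheses (Theorem~\ref{thm:main}). Our bound is at most one quarter of the original one, and it holds for every value of the lag parameter $q$.

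	\item We obtain the uniform and contaminated versions~\cite[Theorem~2.6 and Corollary~2.10]{LT} from the same lemma (Theorem~\ref{thm:proc}).
\end{itemize}

\paragraph{Origin of the ideas.}
Telescoping a function of the partial sums, and comparing its derivative with the value at an earlier time, is familiar from Rio's version of the Lindeberg method~\cite{Rio97} and from drift arguments in stochastic approximation~\cite{SY}. Convex functions other than the exponential have long been used in tail bounds; see Bentkus~\cite{Ben}. The closest argument known to us is that of Dedecker, Merlev\`ede, and Rio~\cite[Section~5]{DMR}. They prove a Fuk--Nagaev inequality for stationary sequences using a piecewise polynomial test function, fourth-order expansions and comparison with a Gaussian sum. Our contribution is a choice of test function and drift for which a first-order estimate suffices and no comparison sequence is required. Lemmas~\ref{lem:cov} and~\ref{lem:block}, and the reduction of the median to a counting problem, are known; we prove them so that nothing depends on a cited result.

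\section{Main results}\label{sec:main}

Let $(X_j)_{j\in\N}$ be real random variables, let $K,B\ge1$ be integers, and put $n=KB$. The block averages are
\[
\mu_k=\frac1B\sum_{j=1}^BX_{kB+j},\qquad k\in\N.
\]
The MoM estimator $\hat\mu$ is any measurable choice of a median of $\mu_0,\ldots,\mu_{K-1}$. Thus $\mu_k\le\hat\mu$ for at least $K/2$ indices $k<K$, and $\mu_k\ge\hat\mu$ for at least $K/2$ indices $k<K$.

Mixing enters only through the classical covariance inequality for bounded variables (cf.~\cite[Theorem~A.5]{HH}), which follows from Hoeffding's covariance identity.

\begin{lemma}\label{lem:cov}
	If $U$ and $V$ take values in an interval $I$ of finite length $L$, then
	$|\cov(U,V)|\le L^2\,\alpha(\sigma(U),\sigma(V))$.
\end{lemma}
\begin{proof}
	We have $U=\inf I+\int_I\ind_{\{U>u\}}\,du$, and likewise for $V$. By Fubini's theorem,
	\[
	\cov(U,V)=\int_I\int_I\bigl[\P(U>u,V>v)-\P(U>u)\P(V>v)\bigr]\,du\,dv,
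	\]
	and the integrand is at most $\alpha(\sigma(U),\sigma(V))$ in absolute value.
\end{proof}

The next lemma takes the place of Rio's inequality. For $q\in\N$, $\Delta>0$ and $t\ge0$, set
\begin{equation}\label{eq:Q}
	\Qb_{K,q}(\Delta,t):=\exp\!\left(-\frac{\Delta K}{4(q+1)}\log\Bigl(1+\frac\Delta2\Bigr)\right)+\frac4\Delta\,t.
\end{equation}

\begin{lemma}\label{lem:key}
	Let $Z_0,\ldots,Z_{K-1}$ be $[0,1]$-valued random variables and let $q\in\N$. Suppose that
	\[
	\E Z_k\le\eps
	\quad\text{and}\quad
	\alpha\bigl(\sigma(Z_l:l<k-q),\,\sigma(Z_k)\bigr)\le t,
	\qquad 0\le k<K.
	\]
	Then, for $0<\Delta\le1-\eps$,
	\begin{equation}\label{eq:key}
		\P\Bigl(\sum_{k=0}^{K-1}Z_k\ge(\eps+\Delta)K\Bigr)\le\Qb_{K,q}(\Delta,t).
	\end{equation}
\end{lemma}
\begin{proof}
	Let $g(x)=e^x$ for $x\le0$ and $g(x)=1+x$ for $x\ge0$. This function is positive, and $g'(x)=e^{\min(x,0)}\in(0,1]$. Since $\log g'$ is $1$-Lipschitz,
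	\begin{equation}\label{eq:g}
		|g'(x)-g'(y)|\le\bigl(e^{|x-y|}-1\bigr)\,g'(y).
	\end{equation}
	Put $\xi_l=Z_l-\eps-\Delta/2\in[-1,1]$ and
	\[
	\lambda=\frac{\log(1+\Delta/2)}{q+1},\qquad
	T=\frac{\lambda\Delta K}{4},\qquad
	W_k=-T+\lambda\sum_{0\le l<k}\xi_l\quad(k\le K).
	\]
	Thus $W_k=-T$ for $k\le0$, the steps of $W$ have size at most $\lambda$, and the event in~\eqref{eq:key} is $\{W_K\ge T\}$.

	Fix $0\le k<K$ and let $V_k=g'(W_{k-q})$. By the mean value theorem, $g(W_{k+1})-g(W_k)=\lambda\xi_kg'(w)$ for some $w$ between $W_k$ and $W_{k+1}$. As $|w-W_{k-q}|\le(q+1)\lambda$, inequality~\eqref{eq:g} gives $|g'(w)-V_k|\le\frac\Delta2V_k$. Hence, pointwise,
	\[
	g(W_{k+1})-g(W_k)\le\lambda V_k\Bigl(\xi_k+\frac\Delta2\Bigr)=\lambda V_k(Z_k-\eps)\le\lambda V_k(Z_k-\E Z_k).
	\]
	The right-hand side has expectation $\lambda\cov(V_k,Z_k)$. This is at most $\lambda t$ by Lemma~\ref{lem:cov}, because $V_k$ is a $[0,1]$-valued function of $(Z_l)_{l<k-q}$. Summing over $k$ yields $\E g(W_K)\le e^{-T}+\lambda Kt$, and by Markov's inequality
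	\[
	\P(W_K\ge T)\le\frac{e^{-T}+\lambda Kt}{1+T}\le e^{-T}+\frac4\Delta\,t=\Qb_{K,q}(\Delta,t).\qedhere
	\]
\end{proof}

\begin{remark}
	Each half of $g$ has one purpose. The exponential half makes the initial value $g(-T)$ small. The linear half keeps $V_k\le1$, so that dependence costs only $\lambda t$ per step. With the usual choice $g(x)=e^x$, Lemma~\ref{lem:cov} would bring in the supremum of $V_k$, which can be exponentially large.
\end{remark}

For a single block we use the truncation argument of~\cite[Lemma~2.2]{LT}, where it is credited to Hansen~\cite{Han}.

\begin{lemma}\label{lem:block}
	Let $(X_j)_{j\in\N}$ be identically distributed, with $\E X_0=0$ and $\E|X_0|^r<\infty$ for some $r>1$, and let $\alpha^X(m)=O(m^{-a})$ for some $a>0$, $a\ne1$. Put
	\[
	s=\min(a,1),\qquad b=\frac s2\Bigl(1-\frac1r\Bigr),
	\]
	and choose $c'>0$ such that $\sum_{j=0}^{m-1}\alpha^X(j)\le c'm^{1-s}$ for all $m\ge1$, as the decay assumption allows. Then every $c\ge\sqrt{8c'}+2\,\E|X_0|^r$ satisfies
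	\begin{equation}\label{eq:block}
		\P(|\mu_k|\ge\delta)\le c\,\delta^{-1}B^{-b},\qquad k\in\N,\ B\ge1,\ \delta>0.
	\end{equation}
\end{lemma}
\begin{proof}
	Let $M=B^{s/(2r)}$, and let $U$ be the average of $X_j\ind_{\{|X_j|\le M\}}$ over the $k$-th block. Since $\E\mu_k=0$,
	\[
	|\E U|\le\E|\mu_k-U|\le M^{1-r}\,\E|X_0|^r=B^{-b}\,\E|X_0|^r.
	\]
	Lemma~\ref{lem:cov} with $I=[-M,M]$ gives
	\[
	\var U\le\frac{4M^2}{B^2}\sum_{i,j=1}^B\alpha^X(|i-j|)\le8c'M^2B^{-s}=8c'B^{-2b}.
	\]
	Therefore $\E|\mu_k|\le\E|\mu_k-U|+|\E U|+\sqrt{\var U}\le cB^{-b}$, and Markov's inequality gives~\eqref{eq:block}.
\end{proof}

We can now prove the main theorem. Inequality~\eqref{eq:LT} below is Theorem~2.4 of~\cite{LT}. The exponent $b$ is the same as there, and the constant $c=\sqrt{32c'}+2\,\E|X_0|^r$ used there is admissible by Lemma~\ref{lem:block}.

\begin{theorem}\label{thm:main}
	Under the assumptions of Lemma~\ref{lem:block}, let $c>0$ be any constant satisfying~\eqref{eq:block}, and let $C=(2c)^{1/b}$. If $\delta>0$ and $B>C\delta^{-1/b}$, then $\Delta:=\frac12-c\,\delta^{-1}B^{-b}>0$, and for every $q\in\N$,
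	\begin{equation}\label{eq:main}
		\P(|\hat\mu|\ge\delta)\le\Qb_{K,q}\bigl(\Delta,\alpha^X(qB)\bigr).
	\end{equation}
	In particular, for every integer $q>1$, and hence throughout the range $1<q\le\frac27K\Delta$,
	\begin{equation}\label{eq:LT}
		\P(|\hat\mu|\ge\delta)\le
		4\exp\!\left(-\frac{\Delta K}{7q}\log\Bigl(1+\frac{(2/7)\Delta K}{K+q}\Bigr)\right)+\frac{28}{\Delta}\,\alpha^X(qB).
	\end{equation}
\end{theorem}
\begin{proof}
	The condition on $B$ says that $\eps:=c\,\delta^{-1}B^{-b}<\frac12$, so $\Delta>0$. Let $Z_k=\ind_{\{|\mu_k|\ge\delta\}}$, so that $\E Z_k\le\eps$. If $\hat\mu\ge\delta$, then at least $K/2$ block averages are at least $\delta$; if $\hat\mu\le-\delta$, then at least $K/2$ of them are at most $-\delta$. In both cases $\sum_{k<K}Z_k\ge K/2=(\eps+\Delta)K$.

	The variables $Z_l$ with $l<k-q$ are functions of $(X_j)_{j\le(k-q)B}$, while $Z_k$ is a function of $(X_j)_{j>kB}$. Hence Lemma~\ref{lem:key} applies with $t=\alpha^X(qB)$ and gives~\eqref{eq:main}. This implies~\eqref{eq:LT} term by term, because $4(q+1)\le7q$ for $q\ge2$ and $\frac\Delta2\ge\frac{(2/7)\Delta K}{K+q}$.
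\end{proof}

As in~\cite{LT}, write $\Rb_{K,q}(\Delta,t)$ for the right-hand side of~\eqref{eq:LT} with $t$ in place of $\alpha^X(qB)$. The last comparison in fact shows that
\begin{equation}\label{eq:compare}
	\Qb_{K,q}(\Delta,t)\le\tfrac14\,\Rb_{K,q}(\Delta,t),\qquad q\ge2.
\end{equation}
The rates of~\cite[Corollary~2.5]{LT} follow by choosing $q$.

\begin{corollary}\label{cor:rates}
	Fix $\delta$ and $B$ as in Theorem~\ref{thm:main}, and let $K\to\infty$. Then $\P(|\hat\mu|\ge\delta)=O(n^{-a}\log^an)$. If $\alpha^X(m)=O(\rho^m)$ with $\rho\in(0,1)$, then $\P(|\hat\mu|\ge\delta)=O(\kappa^{\sqrt n})$ for some $\kappa\in(0,1)$.
\end{corollary}
\begin{proof}
	The first term of~\eqref{eq:Q} is $e^{-\gamma K/(q+1)}$, where $\gamma=\frac\Delta4\log(1+\frac\Delta2)$. For large $K$ and $q+1=\lfloor\gamma K/(a\log n)\rfloor$, this term is at most $n^{-a}$, and $qB$ is of order $n/\log n$. This proves the first claim. For the second take $q=\lfloor\sqrt K\rfloor$, so that both $K/(q+1)$ and $qB$ are of order $\sqrt n$.
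\end{proof}

\subsection{The median-of-means process}

Let $(Y_j)_{j\in\N}$ be identically distributed random elements of a measurable space, and let $\C$ be a nonempty class of measurable real functions $f$ on that space with $\E|f(Y_0)|<\infty$. Define
\[
\mu_k(f)=\frac1B\sum_{j=1}^Bf(Y_{kB+j})-\E f(Y_0),
\qquad
D_k=\sup_{f\in\C}|\mu_k(f)|.
\]
We impose the separability condition (S) of~\cite{LT}: for some countable $\C_0\subseteq\C$, each $f\in\C$ is the pointwise limit of a sequence $f_m\in\C_0$ with $\E f_m(Y_0)\to\E f(Y_0)$. Then $\mu_k(f_m)\to\mu_k(f)$ pointwise, so the supremum defining $D_k$ may be taken over $\C_0$. Consequently $D_k$ is a measurable function of the $k$-th block.

Suppose that an adversary, who may see the entire sample, alters at most $n_o$ of the $K$ blocks; the case $n_o=0$ is allowed. Let $\mu_k^o(f)$ be the block means of the altered sample, and let $\hat\mu^o(f)$ be any median of $\mu_0^o(f),\ldots,\mu_{K-1}^o(f)$. We write $\P^*$ for outer probability.

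\begin{theorem}\label{thm:proc}
	Assume (S), let $\delta>0$, and suppose that $\P(D_k\ge\delta)\le\eps$ for $0\le k<K$. If $\Delta:=\frac12-\frac{n_o}K-\eps>0$, then for every $q\in\N$,
	\[
	\P^*\Bigl(\sup_{f\in\C}|\hat\mu^o(f)|\ge\delta\Bigr)\le\Qb_{K,q}\bigl(\Delta,\alpha^Y(qB)\bigr).
	\]
\end{theorem}
\begin{proof}
	Let $Z_k=\ind_{\{D_k\ge\delta\}}$, computed from the unaltered sample. Suppose that $\sum_{k<K}Z_k<K/2-n_o$. Then the set $J$ of unaltered blocks with $D_k<\delta$ has more than $K/2$ elements. For each $f$ it therefore meets both $\{k:\mu_k^o(f)\le\hat\mu^o(f)\}$ and $\{k:\mu_k^o(f)\ge\hat\mu^o(f)\}$, whence
	\[
	\sup_{f\in\C}|\hat\mu^o(f)|\le\max_{k\in J}D_k<\delta.
	\]
	So the event in the theorem implies $\sum_{k<K}Z_k\ge K/2-n_o=(\eps+\Delta)K$. Since $Z_k$ is a function of the $k$-th block, Lemma~\ref{lem:key} applies with $t=\alpha^Y(qB)$, as in the proof of Theorem~\ref{thm:main}.
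\end{proof}

\begin{remark}
	By~\eqref{eq:compare}, Theorem~\ref{thm:proc} implies the bounds of Theorem~2.6 and Corollary~2.10 of~\cite{LT}. The theorems of that paper on regression, density estimation and risk measures use Rio's inequality only through these two results. They therefore no longer depend on it, and they hold with $\Qb_{K,q}$ in place of $\Rb_{K,q}$.
\end{remark}

\section*{Declaration of AI use}

This note, including its proofs, was written by Claude (Anthropic). The proofs have not been checked in a proof assistant.

\begin{thebibliography}{99}

\bibitem{AMS}
N.~Alon, Y.~Matias, and M.~Szegedy, \emph{The space complexity of approximating the frequency moments}, in Proceedings of the 28th ACM Symposium on Theory of Computing, 1996, pp.~20--29.

\bibitem{Ben}
V.~Bentkus, \emph{On Hoeffding's inequalities}, Ann. Probab., 32 (2004), pp.~1650--1673.

\bibitem{DM}
J.~Dedecker and F.~Merlev\`ede, \emph{A deviation bound for $\alpha$-dependent sequences with applications to intermittent maps}, arXiv:1601.05567, 2016.

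\bibitem{DMR}
J.~Dedecker, F.~Merlev\`ede, and E.~Rio, \emph{Deviation inequalities for dependent sequences with applications to strong approximations}, arXiv:2307.02255, 2023.

\bibitem{HH}
P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{Han}
B.~E. Hansen, \emph{A weak law of large numbers under weak mixing}, manuscript, 2019.

\bibitem{JVV}
M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani, \emph{Random generation of combinatorial structures from a uniform distribution}, Theoret. Comput. Sci., 43 (1986), pp.~169--188.

\bibitem{LT}
A.~Lovas and M.~Tukora, \emph{Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means}, arXiv:2610.15974, 2026.

\bibitem{LM}
G.~Lugosi and S.~Mendelson, \emph{Mean estimation and regression under heavy-tailed distributions: A survey}, Found. Comput. Math., 19 (2019), pp.~1145--1190.

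\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Rio97}
E.~Rio, \emph{About the Lindeberg method for strongly mixing sequences}, ESAIM Probab. Stat., 1 (1997), pp.~35--61.

\bibitem{Rio13}
E.~Rio, \emph{Inequalities and limit theorems for weakly dependent sequences}, lecture notes, 2013.

\bibitem{Ros}
M.~Rosenblatt, \emph{A central limit theorem and a strong mixing condition}, Proc. Natl. Acad. Sci. USA, 42 (1956), pp.~43--47.

\bibitem{SY}
R.~Srikant and L.~Ying, \emph{Finite-time error bounds for linear stochastic approximation and TD learning}, in Proceedings of the 32nd Conference on Learning Theory, 2019.

\end{thebibliography}

\end{document}
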